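# VARIATIONAL SUM OF GRADIENT FLOWS IN COMPLETE METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that gradient flows, in the sense of the evolution variational inequality, can be added in every complete metric space. If finitely many densely defined functions generate such flows and are all finite at one point, then their sum generates a flow, which is given by the Trotter product formula. No qualification condition, compactness, geodesics or curvature bound is needed. We also treat products of proximal steps satisfying the discrete variational inequality, increasing limits, and a class of convex compositions. The proofs use Ekeland's principle in place of weak compactness.

## 1. Introduction

Throughout, $(X,d)$ is a complete metric space. For $f:X\to\mathbf R\cup\{+\infty\}$ we write $\operatorname{dom}f$ for the set where $f$ is finite, and call $f$ proper if this set is nonempty. The Moreau–Yosida envelopes of $f$ are
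$$f_\lambda(x)=\inf_{y\in X}\Big\{f(y)+\frac1{2\lambda}d^2(x,y)\Big\},\qquad\lambda>0 .$$

Let $\kappa\in\mathbf R$. We say that $f$ *generates a $\kappa$-flow* $S$ if $f$ is proper and lower semicontinuous, and from each $x\in\overline{\operatorname{dom}f}$ there starts a continuous curve $u(t)=S_tx$, $t\ge0$, satisfying the evolution variational inequality
$$d^2(u(t),z)-d^2(u(s),z)\le\int_s^t\big[2f(z)-2f(u(r))-\kappa d^2(u(r),z)\big]dr\tag{1}$$
for $0\le s\le t$ and $z\in\operatorname{dom}f$. For a convex function on a Hilbert space and $\kappa=0$, this means $u'\in-\partial f(u)$. The notion also covers many diffusion equations in Wasserstein spaces [1] and the heat flow of $RCD(K,\infty)$ spaces [2].

We use three standard facts [11, Section 3]. First, $d(S_tx,S_ty)\le e^{-\kappa t}d(x,y)$, and $S$ is a uniquely determined semigroup. Second, $t\mapsto f(S_tx)$ is finite and continuous for $t>0$. Third, for continuous curves (1) is equivalent to
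$$e^{\kappa h}d^2(u(s+h),z)\le d^2(u(s),z)+2I_\kappa(h)\big[f(z)-f(u(s+h))\big]\tag{2}$$
for $s\ge0$, $h>0$ and $z\in\operatorname{dom}f$, where $I_\kappa(h)=\int_0^he^{\kappa r}dr$. Read as a bound on $f(z)$, (2) shows that for each $o\in X$ there is $C$ with $f\ge-C(1+d^2(\cdot,o))$.

Attouch, Baillon and Théra [3] introduced the variational sum in order to add monotone operators whose domains satisfy no qualification condition. For convex functions on a Hilbert space they recovered $\partial(f+g)$ as the limit of $\partial f_\lambda+\partial g_\mu$. The dynamical counterpart of their result is due to Kato and Masuda [10].

**Theorem 1.1** *Let $f_1,\dots,f_m$ be lower semicontinuous convex functions on a Hilbert space, with proper sum $f$. Let $S^i$ and $S$ be the flows of $f_i$ and $f$, and let $P_i$ be the projection onto $\overline{\operatorname{dom}f_i}$. Then*
$$(S^m_{t/k}P_m\cdots S^1_{t/k}P_1)^kx\to S_tx\qquad(x\in\overline{\operatorname{dom}f}).$$

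Jourani [9] proved the result of [3] in reflexive Banach spaces. His argument has two ingredients. One is Ekeland's principle [7], which is purely metric. The other is a lemma comparing $f_\lambda+g_\mu$ with $f+g$ on balls, which rests on weak compactness. This suggests asking whether a sum theorem survives when only the distance is left.

We prove that it does: if densely defined functions generate flows on $X$ and their sum is proper, then the sum generates a flow and the product formula holds. The existence of this flow is part of the conclusion. The general form of our theorem contains Theorem 1.1. It does not contain the theorem of [9], since a convex function on a Banach space need not generate a flow in the sense of (1).

Product formulas were obtained by Stojković [13] and Bačák [4] in Hadamard spaces, and by Ohta and Pálfia [12] in CAT(1) spaces. Clément and Maas [6] treated general metric spaces, under a condition which bounds the increase of one function along the proximal steps of the other. To our knowledge, all earlier results require either geometry of the space or a condition of this kind.

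## 2. Variational sum of gradient flows

**Theorem 2.2** *Let $f_i$ generate a $\kappa_i$-flow $S^i$ for $i=1,\dots,m$, and put $\kappa=\sum\kappa_i$.*

1) *Suppose that each $\operatorname{dom}f_i$ is dense in $X$ and that $f=\sum f_i$ is proper. Then $f$ generates a $\kappa$-flow $S$, and for all $x\in\overline{\operatorname{dom}f}$*
$$S_tx=\lim_{k\to\infty}(S^m_{t/k}\cdots S^1_{t/k})^kx,$$
*uniformly for bounded $t$.*

2) *More generally, let $P_i$ be nonexpansive retractions of $X$ onto $\overline{\operatorname{dom}f_i}$. Put*
$$F(x)=\sum_{i=1}^mf_i(P_i\cdots P_1x)\quad\text{if }P_m\cdots P_1x=x,$$
*and $F(x)=+\infty$ otherwise. If $F$ is proper, it generates a $\kappa$-flow $S$, and $(S^m_{t/k}P_m\cdots S^1_{t/k}P_1)^kx\to S_tx$ for all $x\in\overline{\operatorname{dom}F}$, uniformly for bounded $t$.*

The iterates need not belong to the domain of the sum, so two orbits cannot be used as test points for each other. We shall see that a much finer orbit can serve as a test point for a coarser one. The next proposition shows that this one-sided information is enough.

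Let $G_1\le G_2\le\cdots$ be arbitrary functions from $X$ to $\mathbf R\cup\{+\infty\}$ such that, for some $o\in X$ and $C>0$,
$$\sup_nG_n(o)<+\infty,\qquad G_1\ge-C(1+d^2(\cdot,o)).\tag{3}$$
Their epi-limit is
$$G=\sup_nH_n,\qquad H_n(x)=\inf\{G_n(y):d(x,y)<1/n\}.$$
It equals $\sup_nG_n$ when the $G_n$ are lower semicontinuous. Let $B_R$ be the closed ball of centre $o$ and radius $R$. For $N\ge n$ put
$$L(n,N)=\{z\in B_n:G_N(z)\le n\}.$$

Fix $\kappa\in\mathbf R$. An *$(n,N)$-chain* with step $\tau\in\,]0,1/n]$ is a sequence $x_0,\dots,x_K$ such that $K\tau\ge n$ and
$$(1+\kappa\tau)d^2(x_{k+1},z)\le d^2(x_k,z)+2\tau\Big[G_N(z)-G_n(x_{k+1})+\frac1n\Big]\tag{4}$$
for all $k<K$ and $z\in L(n,N)$. It is then an $(n',N')$-chain for all $n'\le n$ and $N'\ge N$. An *$n$-chain* is an $(n,N)$-chain for some $N$.

**Proposition 2.1** *Assume (3) and*

(E) *for every $n$ there is $N\ge n$ such that an $(n,N)$-chain starts from each point of $L(n,N)$.*

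*Then $G$ generates a $\kappa$-flow $S$. Moreover, let $(x^j_k)_k$ be $n_j$-chains with steps $\tau_j$, where $n_j\to\infty$ and $x_0^j\to x\in\overline{\operatorname{dom}G}$. Then $x^j_{k_j}\to S_Tx$ whenever $k_j\tau_j\to T$.*

We begin with an a priori bound. For $n$ large we may take $z=o$ in (4), and (3) gives
$$1+d^2(x_k,o)\le e^{C'k\tau}\big(1+d^2(x_0,o)\big),\tag{5}$$
with $C'$ independent of the chain.

We work in an ultrapower, a device used for Hadamard spaces in [13]. Fix a free ultrafilter on $\mathbf N$. Limits in the index $\nu$, and the words "almost all $\nu$", refer to this ultrafilter. Let $\hat X$ be the space of classes $[x_\nu]$ of bounded sequences, with the distance $\lim d(x_\nu,y_\nu)$. It is complete [5, Lemma I.5.53] and contains $X$. Put
$$\hat G([x_\nu])=\sup_n\lim_\nu H_n(x_\nu).$$
We have $H_{2n}(x')\ge H_n(x)$ when $d(x,x')<1/(2n)$. Hence $\hat G$ is well defined and lower semicontinuous. It extends $G$, it satisfies the lower bound in (3), and
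$$\hat G([x_\nu])\le\lim_\nu G_{n_\nu}(x_\nu)\quad\text{whenever }n_\nu\to\infty.\tag{6}$$

**Lemma 2.1** *Let $Z\subset\operatorname{dom}\hat G$ be countable, and let $N(n)\ge n$ be arbitrary integers. There are integers $n_\nu\to\infty$ such that each $z\in Z$ has a representative $(z_\nu)$ with $\lim G_{N(n_\nu)}(z_\nu)=\hat G(z)$.*

**Proof.** Enumerate $Z$ as $z^i=[z^i_\nu]$. The set
$$A_n=\{\nu:H_{N(n)}(z^i_\nu)<\hat G(z^i)+1/n\ \text{ for all }i\le n\}$$
belongs to the ultrafilter. Let $n_\nu$ be the largest $n\le\nu$ with $\nu\in A_n$. This is defined for almost all $\nu$. Since $n_\nu\ge n$ on $A_n\cap[n,\infty[$, we have $n_\nu\to\infty$.

When $n_\nu\ge i$, move $z^i_\nu$ by less than $1/N(n_\nu)$ to a point where $G_{N(n_\nu)}<\hat G(z^i)+1/n_\nu$. This gives one inequality, and (6) gives the other. ∎

Let $Z\ne\emptyset$, $N(\cdot)$ and $n_\nu$ be as in the lemma. For almost all $\nu$, take an $(n_\nu,N(n_\nu))$-chain $(x_k^\nu)_k$ with step $\tau_\nu$, the initial points being bounded. For each $t\geq 0$ take integers $k_\nu(t)$ with $k_\nu(t)\tau_\nu\to t$ and $k_\nu(0)=0$. We call
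$$u(t)=[x^\nu_{k_\nu(t)}]$$
a *$Z$-path*. No continuity of $u$ is asserted. We write $\omega=|\kappa|$.

**Lemma 2.2** *Let $u$ be a $Z$-path and $T>0$. There is a constant $c$ for which the following holds, with $M(z)=c\,(1+d^2(z,o)+\hat G(z)^+)$. For $0\le s<t\le T$ there are $r\in[s,t]$ and $p\in\operatorname{dom}\hat G$, with $d(p,o)\le c$, such that for all $z\in Z$*
$$\max\{d^2(p,z),d^2(u(t),z)\}\le d^2(u(s),z)+(t-s)M(z),\tag{7}$$
$$\begin{aligned}d^2(p,z)&\le d^2(u(s),z)+(r-s)\Delta(z),\\ d^2(u(t),z)&\le d^2(p,z)+(t-r)\Delta(z),\end{aligned}\tag{8}$$
*where*
$$\Delta(z)=2\hat G(z)-2\hat G(p)+\omega\big[d^2(u(s),z)+(t-s)M(z)\big].$$

**Proof.** By (5), the points $x^\nu_k$ with $k\tau_\nu\le T+1$ lie in a fixed ball. Let $l_\nu$ minimize $G_{n_\nu}(x^\nu_k)$ over $k_\nu(s)\le k\le k_\nu(t)$. Put $p=[x^\nu_{l_\nu}]$ and $r=\lim l_\nu\tau_\nu$.

Represent $z\in Z$ as in Lemma 2.1. For almost all $\nu$ we have $z_\nu\in L(n_\nu,N(n_\nu))$. So (4) gives, uniformly in $k$,
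$$d^2(x^\nu_{k+1},z_\nu)-d^2(x^\nu_k,z_\nu)\le\tau_\nu\big[2\hat G(z)-2G_{n_\nu}(x^\nu_{k+1})+\omega d^2(x^\nu_{k+1},z_\nu)+o(1)\big].$$
By (3), the bracket is at most $M(z)$ for a suitable $c$. Summing, we obtain
$$d^2(x^\nu_k,z_\nu)\le d^2(u(s),z)+(t-s)M(z)+o(1)$$
for $k_\nu(s)\le k\le k_\nu(t)$. This proves (7).

Now insert this estimate and $G_{n_\nu}(x^\nu_{k+1})\ge G_{n_\nu}(x^\nu_{l_\nu})$ into the bracket. Summation over the whole range shows that $\lim G_{n_\nu}(x^\nu_{l_\nu})$ is finite. By (6), this limit is at least $\hat G(p)$. Summation before and after $l_\nu$ then gives (8). ∎

We next choose the test points by a separable reduction of a familiar kind (compare [8]). Fix $x\in\overline{\operatorname{dom}G}$, and let $Z_0$ consist of a sequence in $\operatorname{dom}G$ converging to $x$. Obtain $Z_{i+1}$ from $Z_i$ by adding a minimizing sequence for $\hat G$, with finite values, in each open ball of $\hat X$ with centre in $Z_i$ and rational radius. Put $Z=\bigcup Z_i$ and $Y=\overline Z$.

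For $y\in Y$, $q\in\operatorname{dom}\hat G$ and $\eta>0$, there is $z\in Z$ with
$$d(z,y)<d(q,y)+\eta,\qquad\hat G(z)<\hat G(q)+\eta.\tag{9}$$
Indeed, use a centre $z'\in Z$ with $d(z',y)<\eta/3$ and a radius strictly between $d(q,z')$ and $d(q,z')+\eta/3$. Taking $q=y$, we see that for $Z$-paths the inequalities (7) and (8) extend to all points of $Y\cap\operatorname{dom}\hat G$.

The last lemma says that a step of steepest descent in $Y$ satisfies the variational inequality even against points outside $Y$. The idea of comparing steepest descent with a solution of (1) comes from [11], where the flow is assumed to exist.

**Lemma 2.3** *Assume (E). Let $y\in Y\cap\operatorname{dom}\hat G$, and suppose that*
$$a=\limsup_{y'\to y,\ y'\in Y}\frac{(\hat G(y)-\hat G(y'))^+}{d(y,y')}$$
*is finite, with $a=0$ if $y$ is isolated in $Y$. Then there are $y_k\in Y$ and $h_k\to0^+$ such that*
$$d(y_k,y)=ah_k,\qquad\hat G(y_k)=\hat G(y)-a^2h_k+o(h_k),\tag{10}$$
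*and such that, for every bounded sequence $(p_k)$ in $\operatorname{dom}\hat G$,*
$$d^2(y_k,p_k)\le d^2(y,p_k)+h_k\big[2\hat G(p_k)-2\hat G(y)+\omega d^2(y,p_k)\big]+o(h_k).\tag{11}$$

**Proof.** If $a>0$, take $y_k$ realizing the upper limit and put $h_k=d(y_k,y)/a$. If $a=0$, take $y_k=y$ and $h_k=1/k$. Then (10) holds.

Given $(p_k)$, let $Z'$ consist of $y$ and all the $y_k$ and $p_k$. Apply Lemma 2.1 to $Z'$, with $N(n)$ given by (E). Almost all terms of the resulting representative of $y$ lie in $L(n_\nu,N(n_\nu))$. Hence there is a $Z'$-path $w$ with $w(0)=y$.

For $z\in Z'$ put $\varphi_z(s)=d^2(w(s),z)$. By (7), $\varphi_z(s)-M(z)s$ is nonincreasing on $[0,1]$. Therefore $\varphi_z$ is differentiable almost everywhere, and
$$\varphi_z(h)\le\varphi_z(0)+\int_0^h\varphi_z'(s)\,ds,\qquad\varphi_y(h)\le M(y)h.$$

Let $a<b'<b$. By (9), the inequality $\hat G(q)\ge\hat G(y)-b'd(q,y)$ holds for all $q$ in a neighbourhood of $y$ in $\hat X$. By (7), there is $h_0>0$ such that it applies to the point $p$ of Lemma 2.2 whenever $s<t\le h_0$. Bound $d(p,y)$ by (7), add the two inequalities (8), divide by $t-s$, and let $t\downarrow s$. We obtain, for every $z\in Z'$,
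$$\varphi_z'\le2\hat G(z)-2\hat G(y)+2b'\sqrt{\varphi_y}+\omega\varphi_z\quad\text{a.e. on }[0,h_0].\tag{12}$$

First take $z=y$. After decreasing $h_0$, we get
$$\varphi_y(h)\le\chi(h):=2b\int_0^h\sqrt{\varphi_y(s)}\,ds.$$
Thus $(\sqrt{\chi+\varepsilon})'\le b$ almost everywhere, for each $\varepsilon>0$. It follows that $d(w(h),y)\le bh$. Integration of (12) now gives, for all $z\in Z'$ and $h\le h_0$,
$$d^2(w(h),z)\le d^2(y,z)+2h[\hat G(z)-\hat G(y)]+b^2h^2+\omega h\,(d(y,z)+bh)^2.\tag{13}$$

For $z=y_k$ and $h=h_k$, the right side is $(b^2-a^2)h_k^2+o(h_k^2)$ by (10). Since $b>a$ is arbitrary, $d(w(h_k),y_k)=o(h_k)$. Taking $z=p_k$ and $h=h_k$ in (13) now yields (11). ∎

**Proof of Proposition 2.1.** Consider chains and indices as in the statement. We first show that $(x^j_{k_j})$ is a Cauchy sequence.

If the $j$-th chain is an $(n_j,N_j)$-chain, each $z\in\operatorname{dom}G$ is a limit of points $z_j$ with
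$$\limsup_j G_{N_j}(z_j)\le G(z).\tag{14}$$
When $T=0$, summing (4) at $z_j$ gives $\limsup d(x^j_{k_j},z)\le d(x,z)$. Letting $z\to x$, we get $x^j_{k_j}\to x$.

Let $T>0$, and suppose that the sequence is not Cauchy. Then there is $\varepsilon>0$ such that, for each $n$, two of the points $x^j_{k_j}$ with $j\ge n$ and $n_j\ge n$ are at distance at least $\varepsilon$. Choose $N(n)$ so that both corresponding chains are $(n,N(n))$-chains. Apply Lemma 2.1 to this $N(\cdot)$ and to the set $Z$ constructed above. We obtain two $Z$-paths $u,v$ with
$$u(0)=v(0)=x,\qquad d(u(T),v(T))\ge\varepsilon.$$

For $y\in Y$ put
$$D_0(t,y)=d^2(u(t),y)+d^2(v(t),y).$$
Let $D(t,y)=\lim_{s\downarrow t}D_0(s,y)$ for $t<T$, and $D(T,y)=D_0(T,y)$. For $y\in Z$, (7) shows that $D_0(\cdot,y)$ is the sum of a nonincreasing function and a linear one. Hence the limit exists, $D\le D_0$, and $D(\cdot,y)$ is lower semicontinuous. Moreover, $D_0(t,\cdot)$ is Lipschitz on bounded sets, uniformly in $t$. So these properties extend to $y\in Y$, and $D$ is lower semicontinuous on $[0,T]\times Y$.

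There is $C_1$ with $\hat G(y)\ge-C_1(1+D(t,y))$. For small $\delta>0$, the function
$$\Psi(t,y)=e^{-2\omega t}D(t,y)+\delta\,(\hat G(y)-t)$$
therefore satisfies
$$\Psi\ge\tfrac12e^{-2\omega T}D-\delta(C_1+T).\tag{15}$$
Let $z_0\in Z_0$. Ekeland's principle gives $(t,y)\in[0,T]\times Y$ such that $\Psi(t,y)\le\Psi(0,z_0)$ and
$$\Psi(t',y')\ge\Psi(t,y)-\frac\delta2\big(|t'-t|+d(y',y)\big)\quad\text{on }[0,T]\times Y.\tag{16}$$

We claim that $t=T$. Suppose that $t<T$. Taking $t'=t$ in (16) shows that the number $a$ of Lemma 2.3 is finite. Let $y_k$ and $h_k$ be given by that lemma. Choose $s_k\in\,]t,t+h_k^2[$ with $|D_0(s_k,y)-D(t,y)|\le h_k^2$, and put $t_k=s_k+h_k$.

Lemma 2.2, applied to $u$ on $[s_k,t_k]$, provides $p_k$ and $r_k$. Write
$$\alpha_k=d^2(u(s_k),y),\qquad\beta_k=2\hat G(y)-2\hat G(p_k).$$
From (7), (8), (10) and (11) we obtain
$$\begin{aligned}d^2(p_k,y)&\le\alpha_k+(r_k-s_k)(\beta_k+\omega\alpha_k)+o(h_k),\\ d^2(p_k,y_k)&\le d^2(p_k,y)+h_k(-\beta_k+\omega\alpha_k)+o(h_k),\\ d^2(u(t_k),y_k)&\le d^2(p_k,y_k)+(t_k-r_k)(\beta_k+\omega\alpha_k)+o(h_k).\end{aligned}$$
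On adding these inequalities, the terms in $\beta_k$ cancel. The same argument applies to $v$, so
$$D(t_k,y_k)\le(1+2\omega h_k)D(t,y)+o(h_k).$$
Together with (10), this gives
$$\Psi(t_k,y_k)\le\Psi(t,y)-\delta(1+a^2)h_k+o(h_k).$$
By (16) we would have $1+a^2\le(1+a)/2$, which is impossible. This proves the claim.

Since $D(T,y)\ge\varepsilon^2/2$, (15) now yields
$$\tfrac14e^{-2\omega T}\varepsilon^2\le2d^2(x,z_0)+\delta\,(G(z_0)+C_1+T).$$
Letting $\delta\to0$ and then $z_0\to x$ gives a contradiction. So $(x^j_{k_j})$ converges in $X$. By interlacing two sequences of chains, we see that the limit depends only on $x$ and $T$. Call it $S_Tx$.

Such sequences of chains exist for $x\in\operatorname{dom}G$ by (E) and (14), and for $x\in\overline{\operatorname{dom}G}$ by a diagonal choice. Put $u_j(t)=x^j_{\lceil t/\tau_j\rceil}$. We have shown that $u_j(t_j)\to S_tx$ whenever $t_j\to t$, also along subsequences. Hence $t\mapsto S_tx$ is continuous and the convergence is locally uniform.

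Finally, sum (4) at the points $z_j$ of (14). Since $\liminf G_{n_j}(u_j(r))\ge G(S_rx)$, Fatou's lemma gives (1) for $G$. ∎

**Proof of Theorem 2.2.** Assertion 1) is the case $P_i=\mathrm{id}$ of 2). For $0\le\tau\le1$ put
$$Q^i_\tau=S^i_\tau P_i\cdots S^1_\tau P_1,\qquad Q_\tau=Q^m_\tau,\qquad E_\tau(x)=\sum_if_i(Q^i_\tau x),$$
with $Q^0_\tau=\mathrm{id}$. Fix $o\in\operatorname{dom}F$ and let $\Omega=\sum|\kappa_i|$. The maps $(\tau,x)\mapsto Q^i_\tau x$ are continuous, and $e^{\Omega\tau}$-Lipschitz in $x$. Hence, for some $C$,
$$f_i(Q^i_\tau x)\ge-C(1+d^2(x,o)).\tag{17}$$

Define
$$G_n(z)=\min\Big\{n,\ \inf\big\{E_\tau(y):0\le\tau\le\tfrac1n,\ d(y,z)\le\tfrac1n,\ d(Q_\tau y,z)\le\tfrac1n\big\}\Big\}.$$
This sequence is nondecreasing. The choice $\tau=0$, $y=z$ shows that $G_n\le F$, and (3) follows from (17). If $G(z)$ is finite, there are $\tau_n\to0$ and $y_n\to z$ with $Q_{\tau_n}y_n\to z$ and $\limsup E_{\tau_n}(y_n)\le G(z)$. Then $Q_0z=z$, and $F(z)\le G(z)$ by lower semicontinuity. Thus $G=F$.

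We now compare two step sizes. Let $0<\sigma\le1/2$, $0\le\tau\le\sigma^2$, $x\in X$ and $E_\tau(y)<+\infty$. Put $x_i=Q^i_\sigma x$ and $y_i=Q^i_\tau y$. In the $i$-th factor, use the contraction estimate during the time $\tau$, and then (2), tested at $y_i$, during the time $\sigma-\tau$. This gives
$$e^{\kappa_i(\sigma-\tau)}d^2(x_i,y_i)\le e^{-2\kappa_i\tau}d^2(x_{i-1},y_{i-1})+2I_{\kappa_i}(\sigma-\tau)[f_i(y_i)-f_i(x_i)].$$
Multiply by $\exp\big(2\kappa_i\tau+(\sigma+\tau)\sum_{l<i}\kappa_l\big)$ and sum over $i$. We obtain
$$e^{\kappa(\sigma+\tau)}d^2(Q_\sigma x,Q_\tau y)\le d^2(x,y)+2\sum_ic_i\,[f_i(y_i)-f_i(x_i)],\tag{18}$$
where $0<c_i=\sigma+O(\sigma^2)$.

Fix $n$. In what follows, constants may depend on $n$ but not on $\sigma$ or $N$. Taking $y=o$ and $\tau=0$ in (18), and using (17), we find $R\ge n$ such that $Q^k_\sigma x\in B_R$ for $x\in B_n$ and $k\sigma\le n+1$.

Let $N>\max\{n,\sigma^{-2}\}$, $z\in L(n,N)$ and $x\in B_R$. Since $G_N(z)<N$, there are $\tau\le\sigma^2$ and $y$ such that
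$$d(y,z)\le\sigma^2,\qquad d(Q_\tau y,z)\le\sigma^2,\qquad E_\tau(y)\le G_N(z)+\sigma^2.$$
All the points in (18) then lie in a fixed ball, on which every $f_i$ is at least $-b$ for some $b\ge0$. The numbers $f_i(y_i)$ are therefore bounded, and
$$\sum_ic_if_i(y_i)\le\sigma G_N(z)+O(\sigma^2).$$
On the other hand,
$$\sum_ic_if_i(x_i)\ge\sum_ic_i\min\{f_i(x_i),n+mb\}\ge\sigma\min\{n,E_\sigma(x)\}-O(\sigma^2).$$
Thus (18) becomes
$$(1+\kappa\sigma)d^2(Q_\sigma x,z)\le d^2(x,z)+2\sigma\big[G_N(z)-\min\{n,E_\sigma(x)\}\big]+O(\sigma^2).\tag{19}$$

Suppose that $\sigma\le1/n$, $x\in B_n$ and
$$d(Q_\sigma x,x)\le e^{-\Omega(n+1)}/n.\tag{20}$$
Then $d(Q_\sigma^{k+1}x,Q^k_\sigma x)\le1/n$ for $k\sigma\le n+1$. By the definition of $G_n$,
$$G_n(Q^{k+1}_\sigma x)\le\min\{n,E_\sigma(Q^k_\sigma x)\}.$$
So (19) shows that $(Q^k_\sigma x)_{0\le k\le\lceil n/\sigma\rceil}$ is an $(n,N)$-chain, provided $\sigma$ is below a threshold depending only on $n$.

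It remains to check (20) in two cases. If $x\in L(n,N)$, then (19) with $z=x$ gives $d^2(Q_\sigma x,x)=O(\sigma)$ for small $\sigma$. This proves (E). If $x\in\overline{\operatorname{dom}F}$, then $Q_\sigma x\to Q_0x=x$ as $\sigma\to0$. So for each large $n$, the orbit of $x$ is an $n$-chain for all small $\sigma$.

By Proposition 2.1, $F$ generates a $\kappa$-flow $S$, and $Q_{\sigma_j}^{k_j}x\to S_tx$ whenever $\sigma_j\to0$ and $k_j\sigma_j\to t$. This gives the asserted uniform convergence. ∎

**Remark 2.1** In 2), suppose that the domains have a common point $z$, and that $d(P_ix,z)<d(x,z)$ whenever $P_ix\ne x$. Then $P_m\cdots P_1x=x$ forces $P_ix=x$ for all $i$, so $F=\sum f_i$. This applies to projections onto closed convex sets in Hilbert and Hadamard spaces, and gives Theorem 1.1. Assertion 2) also applies to functions with disjoint domains, as long as $F$ is proper.

**Remark 2.2** Density cannot simply be omitted from 1). Let $X$ be a circle of length $2$ with its arc distance, and let $C_1,C_2$ be the closed half-circles joining antipodal points $p,q$. Put $f_i=d(\cdot,q)$ on $C_i$ and $f_i=+\infty$ elsewhere. Each $f_i$ generates a $0$-flow, and folding the circle gives nonexpansive retractions $P_i$ onto $C_i$.

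The domain of $f_1+f_2$ is $\{p,q\}$. A solution of (1) starting from $p$ would be constant, and this contradicts (1) with $z=q$ and $\kappa=0$. So the sum generates no $0$-flow.

**Remark 2.3** Let $(M,d,\mathfrak m)$ be an $RCD(K,\infty)$ space in the sense of [2], with full support. The entropy is densely defined on the Wasserstein space $\mathcal P_2(M)$, and its $K$-flow is the heat flow. Let $V$ be densely defined on $M$ and generate a $\kappa$-flow $R$, with $\mathfrak m(\operatorname{dom}V)>0$. Integrating (2) against optimal couplings shows that $\mu\mapsto\int V\,d\mu$ generates the $\kappa$-flow $(R_t)_\#$.

By Theorem 2.2, the sum of the entropy and this potential energy generates a $(K+\kappa)$-flow, obtained by alternating diffusion and transport. Neither continuity of $V$ nor local compactness of $M$ is required.

## 3. Proximal splitting without qualification conditions

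We now replace flows by maps $J_\tau:X\to\operatorname{dom}f$, defined for small $\tau>0$, which satisfy
$$(1+\kappa\tau)d^2(J_\tau x,z)+\gamma\,d^2(x,J_\tau x)\le d^2(x,z)+2\tau[f(z)-f(J_\tau x)]\tag{21}$$
for all $x\in X$ and $z\in\operatorname{dom}f$. In Hilbert spaces, nonexpansive families of this kind go back to [10]. We do not assume that $J_\tau$ is nonexpansive, or even continuous.

Inequality (21) holds with $\gamma=1$ for the proximal maps of proper lower semicontinuous convex functions on Hadamard spaces. It also holds for the proximal maps of densely defined functionals on Wasserstein space which are lower semicontinuous, coercive and $\kappa$-convex along generalized geodesics in the sense of [1] (see Theorem 4.1.2 there). The next theorem removes the condition linking the functions in the product formula of [6]. Its proof uses the regularized sums of [3, 9].

**Theorem 3.3** *Let $f_1,\dots,f_m$ be lower semicontinuous, with proper sum $f$. Suppose that $J^i_\tau$ satisfies (21) for $f_i$, with constants $\kappa_i$ and $\gamma_i$, where $\gamma_1\ge0$ and $\gamma_2,\dots,\gamma_m>0$. Then $f$ generates a $\kappa$-flow $S$ with $\kappa=\sum\kappa_i$, and*
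$$(J^m_{t/k}\cdots J^1_{t/k})^kx\to S_tx\qquad(x\in\overline{\operatorname{dom}f}),$$
*uniformly for bounded $t>0$.*

**Proof.** Fix $o\in\operatorname{dom}f$. By (21) there is $C>0$ with $f_i\ge-C(1+d^2(\cdot,o))$. For $\lambda\le1/(8C)$ it follows that
$$f_i(y)+\frac{d^2(x,y)}{2\lambda}\ge-C-2Cd^2(x,o)+\frac{d^2(x,y)}{4\lambda}.\tag{22}$$
So the envelopes $(f_i)_\lambda$ are finite, are Lipschitz on bounded sets, and increase to $f_i$ as $\lambda\downarrow0$. Put $\lambda_n=1/(8Cn)$ and $G_n=\sum_i(f_i)_{\lambda_n}$. Then (3) holds and $G=f$.

Fix $n$, on which constants may depend, and let $\tau$ be small. As for (5), all the points produced from $B_n$ up to time $n+1$, including the intermediate ones, lie in a fixed ball.

Choose $N\ge n$ with $\lambda_N\le\tau^4$, and let $z\in L(n,N)$. By (22), the numbers $(f_i)_{\lambda_N}(z)$ are bounded. Taking approximate minimizers in their definition and using (22) again, we find $z_i$ with
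$$f_i(z_i)\le(f_i)_{\lambda_N}(z)+\tau,\qquad d(z_i,z)=O(\tau^2).$$
Consider one cycle $x_i=J^i_\tau x_{i-1}$, $1\le i\le m$, and put $\psi_i=2(f_i)_{\lambda_n}+\kappa_id^2(\cdot,z)$. Testing (21) at $z_i$ gives
$$d^2(x_i,z)+\gamma_id^2(x_{i-1},x_i)\le d^2(x_{i-1},z)+2\tau(f_i)_{\lambda_N}(z)-\tau\psi_i(x_i)+O(\tau^2).$$
Sum over $i$ and replace each $\psi_i(x_i)$ by $\psi_i(x_m)$. Since the $\psi_i$ are Lipschitz on the ball, the error is at most
$$O(\tau)\sum_{i\ge2}d(x_{i-1},x_i)\le\sum_{i\ge2}\gamma_id^2(x_{i-1},x_i)+O(\tau^2).$$
Hence
$$(1+\kappa\tau)d^2(x_m,z)\le d^2(x_0,z)+2\tau[G_N(z)-G_n(x_m)]+O(\tau^2).$$
For small $\tau$, every orbit starting in $B_n$ and stopped after $\lceil n/\tau\rceil$ cycles is therefore an $(n,N)$-chain. Proposition 2.1 applies. ∎

The maps $S^i_\tau P_i$ of Remark 2.2 satisfy (21) with $\kappa=\gamma=0$. So the theorem fails if two of the $\gamma_i$ are allowed to vanish.

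The estimate at a minimizer which [9, Lemma 2.1] derives from weak compactness now follows from the convergence of the scheme.

**Corollary 3.1** *In Theorem 3.3, let $\kappa\ge0$ and let $\bar x$ minimize $f$. For all $r,\varepsilon>0$ there is $\eta>0$ such that*
$$\sum_i(f_i)_{\mu_i}(z)\ge f(\bar x)-\varepsilon\quad\text{whenever }d(z,\bar x)\le r\text{ and }0<\mu_i\le\eta.$$

**Proof.** By (1), $S_t\bar x=\bar x$. Take $(n,N(n))$-chains starting from $\bar x$. They converge to $\bar x$ uniformly for bounded times, so $G_n\ge f(\bar x)-o(1)$ along them. Summing (4) over a time tending to $1$ gives $G_{N(n)}(z)\ge f(\bar x)-o(1)$, uniformly for $z\in L(n,N(n))$ with $d(z,\bar x)\le r$. For large $n$, the other points of this ball satisfy $G_{N(n)}(z)>n$. It suffices to take $\eta=\lambda_{N(n)}$ with $n$ large. ∎

## 4. Increasing limits and composition

Proposition 2.1 also yields other calculus rules. Stability results for flows under variational convergence are announced in [11]. For increasing sequences, properness of the limit is all that has to be checked.

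**Theorem 4.4** *Let $g_1\le g_2\le\cdots$ generate $\kappa$-flows $S^n$, and suppose that $g=\sup g_n$ is proper. Then $g$ generates a $\kappa$-flow $S$, and $S^n_tx\to S_tx$ for $x\in\overline{\operatorname{dom}g}$, uniformly for bounded $t$.*

**Proof.** Take $G_n=g_n$. Since $e^{\kappa\sigma}=1+\kappa I_\kappa(\sigma)$, (2) shows that for $x\in\overline{\operatorname{dom}g_n}$ and small $\sigma$, the points $S^n_{k\sigma}x$ form an $(n,n)$-chain with step $I_\kappa(\sigma)$. So (E) holds. Given positive times $t_n\to t$, write $t_n=k_n\sigma_n$ with $\sigma_n$ sufficiently small. Then $k_nI_\kappa(\sigma_n)\to t$, and Proposition 2.1 gives $S^n_{t_n}x\to S_tx$. ∎

**Theorem 4.5** *Let $f_1,\dots,f_m$ be densely defined and generate $0$-flows, and suppose that $f=\sum f_i$ is proper. Let $\Phi:\mathbf R^m\to\mathbf R$ be convex, Lipschitz and nondecreasing in each variable, and let it tend to $+\infty$ along each positive coordinate half-axis. Then $g=\Phi(f_1,\dots,f_m)$, extended by $+\infty$ outside $\operatorname{dom}f$, generates a $0$-flow.*

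**Proof.** Write $\mathbf f=(f_1,\dots,f_m)$. By the assumptions on $\Phi$, the map $\mathbf f$ is bounded on every bounded subset of a sublevel set of $g$. It follows that $g$ is lower semicontinuous. It also has a lower bound as in (3). For $\theta\in\,]0,\infty[^m$, Theorem 2.2 shows that $f^\theta=\sum\theta_if_i$ generates a $0$-flow $S^\theta$.

We claim that $\theta\mapsto\mathbf f(S^\theta_\tau x)$ is continuous for $x\in\operatorname{dom}f$ and $\tau>0$. Let $\theta^j\to\theta$, and put $G_n=\min\{n,f^\theta\}$. The flow $S^\theta$ shows that (E) holds with $N=n+1$.

For fixed $n$, we have $f^{\theta^j}\le G_{n+1}+o(1)$ on $L(n,n+1)$, and $f^{\theta^j}\ge G_n-o(1)$ on bounded sets. The curves $t\mapsto S^{\theta^j}_tx$ are uniformly bounded on bounded intervals, as in (5). By (2), their samples with small step are therefore $n$-chains for large $j$. Proposition 2.1 gives $S^{\theta^j}_tx\to S^\theta_tx$.

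Now apply (2) on $[s,\tau]$, with $0<s<\tau$ and $z=S^\theta_sx$. This gives
$$\limsup_jf^{\theta^j}(S^{\theta^j}_\tau x)\le f^\theta(S^\theta_sx).$$
The right side tends to $f^\theta(S^\theta_\tau x)$ as $s\uparrow\tau$. Since each $f_i$ is lower semicontinuous and each $\theta_i$ is positive, the claim follows.

The values of $\partial\Phi$ lie in a cube $[0,\ell]^m$. For $0<\varepsilon\le1$, the claim and Kakutani's fixed point theorem give $\theta$ in this cube with
$$\theta\in\partial\Phi(\mathbf f(y)),\qquad y=S_\tau^{\theta+(\varepsilon,\dots,\varepsilon)}x.$$
By (2) and the convexity of $\Phi$,
$$d^2(y,z)\le d^2(x,z)+2\tau\big[g(z)-g(y)+\varepsilon(f(z)-f(y))\big]\qquad(z\in\operatorname{dom}f).$$

Now take the constant sequence $G_n=g$, and iterate this step from a point of $L(n,n)$. For small $\tau$, the points obtained up to time $n+1$ lie in a ball independent of $\tau$ and $\varepsilon$, as in (5). The function $f$ is bounded below on this ball and bounded above on $L(n,n)$. For small $\varepsilon$ we therefore obtain an $(n,n)$-chain. Thus (E) holds, and Proposition 2.1 completes the proof. ∎

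**Corollary 4.1** *Let $f_1,f_2,\dots$ be densely defined and generate $0$-flows. Then $\sup_if_i$ generates a $0$-flow if it is proper. If the $f_i$ are nonnegative, the same is true of $\sum_{i=1}^\infty f_i$.*

**Proof.** Apply Theorem 4.5 to the finite maxima and Theorem 2.2 to the finite sums. Then use Theorem 4.4. ∎
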